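# One Newton system per barrier update: a large-update primal-dual interior-point algorithm for linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear optimization (LO) with $m$ equations and $n$ variables. The large-update interior-point method (IPM) of Guerdouh, Chikouche and Touil, based on an exponential-hyperbolic kernel function (KF), solves $O(\sqrt n\log^2 n\log\frac n\epsilon)$ Newton systems. We keep its neighborhood, with a threshold of order $n$, and change the right-hand side of the Newton system. One full step per barrier update then suffices, so the iteration bound becomes $O(\log\frac n\epsilon)$.

Let $\omega$ be an attainable exponent of matrix multiplication. Up to logarithmic factors, an iteration costs $O(n^2m^{\omega-2})$ operations deterministically, or $O(nm^{\omega-1})$ expected operations with randomization. The first bound removes the randomness from the recent $n^\omega$ bound of Jiang, Kyng and Zöcklein. The second improves on that bound when $m$ is polynomially smaller than $n$. If $\omega>2$ and $m\ge n^{\Omega(1)}$, the logarithmic factors in these costs disappear and $O(\log\frac n\epsilon/\log n)$ iterations suffice. All results assume a strictly feasible starting point in the neighborhood and count operations in exact real arithmetic.

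## 1. Introduction

Since the work of Karmarkar [16], IPMs have been a main tool for LO. Their large-update variants divide the barrier parameter by a constant and then take damped Newton steps until the iterate is well centered again. With the logarithmic barrier, the classical bound is $O(n)$ steps per update. Peng et al. [19] lowered it to $O(\sqrt n\log n)$ with self-regular barriers, and Bai et al. [5] extended the analysis to eligible KFs. Hyperbolic KFs were introduced in [22]. Guerdouh, Chikouche and Touil [13] proposed

$$\psi(t)=\frac{t^2-1}{2}+\sinh^2(1)\big(\exp(\coth t-\coth 1)-1\big),\qquad t>0. \tag{1}$$

Their Theorem 4.8 gives $O(\sqrt n\log^2n\log\frac n\epsilon)$ iterations for large updates and $O(\sqrt n\log\frac n\epsilon)$ for small updates. Ai and Zhang [1] reached the latter order in a wide neighborhood, and a KF closing the gap between the two regimes is reported in [23].

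Another line of work keeps about $\sqrt n$ iterations but makes them cheaper [6, 10, 15]. For $m\ll n$, a randomized method needs about $mn+m^{2.5}$ operations [7]. The closest work to ours is that of Jiang, Kyng and Zöcklein [14]. After a long step they compute one projection matrix and recenter by randomized coordinate mirror descent, in $O(n^2\log^4n)$ expected operations. They thereby obtain $O(\log\frac n\epsilon)$ iterations, each of expected cost $n^{\omega+o(1)}$.

Our contribution is a new right-hand side for the Newton system of [13]. From a strictly feasible start in the neighborhood of [13], with threshold $n\le\tau=O(n)$, it restores the proximity condition in one full step after each barrier update. Since an iteration count says little if the right-hand side is expensive, we bound all operations, in exact real arithmetic. Theorem 4.7 and Corollary 4.8 go beyond [14] in three ways.

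1. For a fixed update factor, the right-hand side is computed from the projection matrix **deterministically** in $O(n^2\log n)$ operations.
2. With randomization, the projection matrix is not needed, and an iteration costs $O(nm^{\omega-1}+mn\log^5n)$ expected operations. The first term is the cost of forming and solving the normal equations once.
3. If $\omega>2$ and $m\ge n^{\Omega(1)}$, the barrier parameter can be divided by a power of $n$ at the same cost per iteration. Accuracy $\epsilon=n^{-O(1)}$ then takes a bounded number of Newton systems.

In items 1 and 2, the terms containing logarithms carry an extra factor $\log^2n$ in the first iteration.

Several ideas are taken from [14]: freezing one projection during a long step, moving along the curves $p_iq_i=1$, using monotonicity together with an $\ell_1$ bound on the next center, and updating large coordinates more often. The difference is that we do not compute the next center. We show that a time average of a short trajectory already lies in the wide neighborhood. A coordinate can then be updated at a rate proportional to its size, instead of the square of its size, and on a deterministic clock. This takes $O(n\log n)$ coordinate updates, against about $n^2$ in [14].

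The trajectory is driven by a Douglas–Rachford type residual [18], and its potential is a variant of the one behind the hyperbolic entropy of [12]. Averaging to obtain a maximum-norm bound is familiar from multiplicative weights [4], and event-driven integration from [17]. The randomized implementation borrows the monitoring technique of [8].

Section 2 recalls the setting and states the algorithm. Section 3 constructs the search direction, and Section 4 proves the complexity bounds. Section 5 compares them with earlier ones, and Section 6 concludes.

We use the following notation. The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $w_{\min}$ is the smallest entry of $w$. Products, quotients, functions and inequalities of vectors are taken componentwise. An *operation* is an exact arithmetic operation, comparison or square root, a memory access, or the drawing of a random bit. We fix any $\omega\in[2,3]$ such that two $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega=3$, or $\omega=2.372$ by [2].

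## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m\le n$ and $n\ge2$. Consider the primal and dual problems

$$\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\}.$$

We assume that they have a strictly feasible solution, that is, a feasible $(x,y,s)$ with $x,s>0$. Then for each $\mu>0$ there is a unique strictly feasible $(x_\mu,y_\mu,s_\mu)$ with $x_\mu s_\mu=\mu e$, called the $\mu$-center [20].

For a strictly feasible point and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \bar A=\frac1\mu A\,\mathrm{diag}\Big(\frac xv\Big).$$

The scaled Newton system with right-hand side $g$ is

$$\bar Ad_x=0,\qquad \bar A^\top\Delta y+d_s=0,\qquad d_x+d_s=g. \tag{2}$$

The method of [13] takes $g=-\nabla\Psi(v)$ and damps the step. We choose another $g$ and take the full step

$$x_+=\frac xv(v+d_x),\qquad y_+=y+\Delta y,\qquad s_+=\frac sv(v+d_s). \tag{3}$$

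This step preserves the linear equations, and $v_+^2:=x_+s_+/\mu=(v+d_x)(v+d_s)$.

Let $L=\ker\bar A$ and

$$B=(\bar A\bar A^\top)^{-1}\bar A,\qquad Q=\bar A^\top B,\qquad P=I-Q.$$

Then $P$ and $Q$ are the orthogonal projections onto $L$ and $L^\perp$. The solution of (2) is $d_x=Pg$, $d_s=Qg$, $\Delta y=-Bg$.

A positive definite $m\times m$ matrix can be inverted in $O(m^\omega)$ operations by block elimination [21]. Splitting the products into $m\times m$ blocks, we obtain $B$ in $O(nm^{\omega-1})$ operations and $Q$ in $O(n^2m^{\omega-2})$ operations. Once $B$ is known, solving (2) takes $O(mn)$ operations.

> **Algorithm: one Newton system per barrier update**
>
> **Input:** an accuracy $0<\epsilon\le1$; an update parameter $0<\theta<1$; a threshold $\tau$ with $n\le\tau=O(n)$; a strictly feasible $(x,y,s)$ with $\Psi(v)\le\tau$ for $\mu=1$.
>
> **while** $n\mu\ge\epsilon$ **do**
> 1. Set $\mu:=(1-\theta)\mu$ and compute $v$, $\bar A$ and $B$.
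> 2. Compute the vector $g$ defined in (9) below.
> 3. Solve (2) and take the full step (3).
>
> **end while**

Throughout, we write $\beta=1/(1-\theta)$.

## 3. The new search direction and its properties

Fix one iteration, after $\mu$ has been updated, and put $w=v/\sqrt2$. We call $(p,q)$ a *feasible pair* if $p\in w+L$ and $q\in w+L^\perp$. No sign condition is imposed. Any two feasible pairs satisfy

$$(p-p')^\top(q-q')=0. \tag{4}$$

Taking $(p',q')=(w,w)$ gives, for every feasible pair,

$$p^\top q=w^\top(p+q)-\|w\|^2. \tag{5}$$

The construction uses the parameters

$$N=\frac{\|w\|^2+n}{w_{\min}},\qquad \Lambda=2\lceil\log_2N\rceil,\qquad T=\frac{4N\Lambda}{n},\qquad \lambda=\frac{n}{4(\|w\|^2+n)}. \tag{6}$$

Note that $\lambda\le\frac14$ and $\lambda w_{\min}=\Lambda/T$. The first lemma is the standard $\ell_1$ bound on a center.

**Lemma 3.1.** There is a positive feasible pair $(p^*,q^*)$ with $p^*q^*=e$. It satisfies $2n\le e^\top(p^*+q^*)\le N$. In particular, $N\ge4$.

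*Proof.* Take $p^*=wx_{2\mu}/x$ and $q^*=ws_{2\mu}/s$. This pair is feasible because $x_{2\mu}-x\in\ker A$ and $s_{2\mu}-s$ lies in the range of $A^\top$. Its product is $2\mu w^2/(xs)=e$, so $p_i^*+q_i^*\ge2$. By (5), $w^\top(p^*+q^*)=\|w\|^2+n$, which gives the upper bound. ∎

We parametrize the curve $p_iq_i=1$ by a piecewise rational substitute for $2^z$. Define

$$f(z)=2^k(1+z-k)\quad(k\le z\le k+1,\ k=0,1,\dots),\qquad f(-z)=\frac1{f(z)},$$

and put

$$h(z)=f(z)+\frac1{f(z)},\qquad \phi(z)=\int_0^z\Big(f(\zeta)-\frac1{f(\zeta)}\Big)d\zeta .$$

Both $h$ and $\phi$ are even. Moreover, $h\ge2$, and $\phi$ is convex and nonnegative.

**Lemma 3.2.**

(i) If $|\Delta|\le1$, then $\phi(z+\Delta)\le\phi(z)+\phi'(z)\Delta+h(z)\Delta^2$.

(ii) If $z\ge0$ and $\phi(z)\le Nz$, then $z\le\Lambda$.

*Proof.* For noninteger $z>0$ we have $0<f'\le f$, so $\phi''=f'(1+f^{-2})\le h$. By evenness, $\phi''\le h$ at all noninteger points. On $[0,\infty)$ the function $h$ increases, and $h(z+1)\le2h(z)$ because $f(z+1)=2f(z)$. Hence, for any real $z$, we have $\phi''\le2h(z)$ almost everywhere on $[z-1,z+1]$. Integrating twice gives (i).

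For $z\ge0$ we have $f(z)\ge2^z$, so $\phi(z)\ge(2^z-2)/\log2$. Let $z_0=2\log_2N$. Since $N^2-2>2N\log N$ for $N\ge4$, we get $\phi(z_0)>Nz_0$. The ratio $\phi(z)/z$ is nondecreasing for $z>0$, and (ii) follows. ∎

We now define a trajectory in an artificial time $t\ge0$. Its state consists of a continuous vector $\xi(t)$ and a piecewise constant stored copy $u(t)$, with $\xi(0)=u(0)=0$. It evolves by

$$p=f(u),\qquad q=\frac ep,\qquad \frac{d\xi}{dt}=r:=P(q-w)-Q(p-w). \tag{7}$$

To *refresh* coordinate $i$ at time $t$ means to set $u_i:=\xi_i(t)$. This is the only way in which $u$ changes, so $\xi$ moves along a straight line between refreshes. All coordinates are regarded as refreshed at time $0$.

A *run* is such a trajectory on a bounded time interval, with finitely many refreshes. It is *admissible* if the following hold for every $i$ at all times:

- **(A1)** the time since the last refresh of $i$ is at most $\dfrac1{2(p_i+q_i)}$;
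- **(A2)** $|\xi_i-u_i|\le1$.

Admissible runs on $[0,T]$ are constructed in Section 4.3. The meaning of $r$ is that

$$(p+r,\ q-r)\ \text{is a feasible pair at all times}. \tag{8}$$

Indeed, (7) gives $Q(p+r-w)=0$ and $P(q-r-w)=0$.

Given an admissible run on $[0,T]$, let $\bar p$, $\bar q$ and $\bar r$ be the averages of $p$, $q$ and $r$ over that interval. The new right-hand side is

$$g=\sqrt2\,(1-\lambda)(\bar p+\bar q-2w). \tag{9}$$

The next lemma controls the error caused by using $u$ in place of $\xi$. Its proof treats each coordinate separately, which is why the refreshes need not come in random order.

**Lemma 3.3.** Every admissible run on $[0,t]$ satisfies

$$\sum_{i=1}^n\phi(\xi_i(t))+\frac12\int_0^t\|r\|^2\le\int_0^t\Big((p-q)^\top r+\|r\|^2\Big).$$

*Proof.* Fix $i$ and cut $[0,t]$ at the refreshes of $i$. On one piece $[t',t'']$ we have $u_i=\xi_i(t')$, $\phi'(u_i)=p_i-q_i$ and $h(u_i)=p_i+q_i$. Let

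$$\Delta=\xi_i(t'')-\xi_i(t')=\int_{t'}^{t''}r_i .$$

By (A2), $|\Delta|\le1$. By the Cauchy–Schwarz inequality and (A1),

$$h(u_i)\Delta^2\le(p_i+q_i)(t''-t')\int_{t'}^{t''}r_i^2\le\frac12\int_{t'}^{t''}r_i^2 .$$

Lemma 3.2(i) therefore gives

$$\phi(\xi_i(t''))-\phi(\xi_i(t'))\le\int_{t'}^{t''}\Big((p_i-q_i)r_i+\frac12r_i^2\Big).$$

Sum over all pieces and all $i$, use $\phi(0)=0$, and add $\frac12\int_0^t\|r\|^2$ to both sides. ∎

**Lemma 3.4.** Every admissible run on $[0,t]$ satisfies

(i) $\displaystyle\int_0^tw^\top(p+q)\le(\|w\|^2+n)t$, and hence $\displaystyle\int_0^te^\top(p+q)\le Nt$;

(ii) $\|\xi(t)\|_\infty\le\Lambda$;

(iii) $\displaystyle\int_0^t\|r\|^2\le2N\Lambda$.

*Proof.* Apply (5) to the pair in (8). Since $p^\top q=n$, we obtain

$$w^\top(p+q)=\|w\|^2+n-\big((p-q)^\top r+\|r\|^2\big).$$

By Lemma 3.3, the expression in the last parentheses has a nonnegative integral. This proves (i).

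Next apply (4) to the pair in (8) and to $(p^*,q^*)$. Expanding $(p-p^*+r)^\top(q-q^*-r)=0$ gives

$$(p-q)^\top r+\|r\|^2=(p^*-q^*)^\top r+(p-p^*)^\top(q-q^*).$$

The last term is nonpositive, because $q_i=1/p_i$ and $q_i^*=1/p_i^*$. Put $M=\|\xi(t)\|_\infty$. Integrating and using Lemmas 3.3 and 3.1, we get

$$\phi(M)+\frac12\int_0^t\|r\|^2\le(p^*-q^*)^\top\xi(t)\le NM .$$

Lemma 3.2(ii) now gives $M\le\Lambda$, and the same inequality then gives (iii). ∎

## 4. Analysis of the algorithm

### 4.1. Effect of a barrier update

We shall show that every iteration ends at a point whose scaled vector satisfies

$$v\ge e,\qquad \|v\|^2\le\tfrac52n. \tag{10}$$

The following lemma relates this condition to $\Psi$ and bounds the parameter $N$. It is the only place where the KF is used.

**Lemma 4.1.**

(i) Condition (10) implies $\Psi(v)\le\frac34n$.

(ii) If (10) holds before a barrier update, then $N\le4\sqrt\beta\,n$ after it.

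(iii) If $\Psi(v)\le\tau=O(n)$ before a barrier update, then $N=O(\sqrt\beta\,n\log n)$ after it.

*Proof.* For $t\ge1$ we have $\coth t\le\coth1$, so $\psi(t)\le(t^2-1)/2$. This gives (i).

Let $v$ be the scaled vector before the update. After it, $w=\sqrt{\beta/2}\,v$. Since $\beta>1$,

$$N\le\sqrt{2\beta}\ \frac{\|v\|^2/2+n}{v_{\min}} .$$

Under (10), this is at most $\frac94\sqrt{2\beta}\,n\le4\sqrt\beta\,n$, which proves (ii).

For (iii), we use the inequality $\psi(t)\ge(t-1)^2/2$ from [13, Lemma 3.1]. It yields $\|v\|\le\sqrt n+\sqrt{2\tau}=O(\sqrt n)$. Also $\psi(v_i)\le\tau$ and $\sinh^2(1)>1$, so (1) gives

$$\frac1{v_i}\le\coth v_i\le\coth1+\log\big(\tau+\tfrac32\big)=O(\log n).$$

Substituting these two bounds proves (iii). ∎

### 4.2. Decrease of the proximity during a full Newton step

**Theorem 4.2.** Let $g$ be given by (9) for an admissible run on $[0,T]$. Then the point (3) is strictly feasible and $v_+$ satisfies (10). In particular, $\Psi(v_+)\le\tau$.

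*Proof.* By (8), the pair $(\bar p+\bar r,\bar q-\bar r)$ is feasible. So is its convex combination with $(w,w)$,

$$p_+=(1-\lambda)(\bar p+\bar r)+\lambda w,\qquad q_+=(1-\lambda)(\bar q-\bar r)+\lambda w.$$

The vectors $\sqrt2(p_+-w)\in L$ and $\sqrt2(q_+-w)\in L^\perp$ add up to $g$. They are therefore $d_x$ and $d_s$, and

$$v+d_x=\sqrt2\,p_+,\qquad v+d_s=\sqrt2\,q_+ .$$

We have $\bar r=\xi(T)/T$, so Lemma 3.4(ii) gives $\|\bar r\|_\infty\le\Lambda/T=\lambda w_{\min}$. Hence

$$p_+\ge(1-\lambda)\bar p>0,\qquad q_+\ge(1-\lambda)\bar q>0,$$

and the new point is strictly feasible. Since $p_iq_i=1$ at all times, the Cauchy–Schwarz inequality gives $\bar p_i\bar q_i\ge1$. Thus

$$v_+^2=2p_+q_+\ge2(1-\lambda)^2e\ge e.$$

Finally, by (5) and Lemma 3.4(i),

$$p_+^\top q_+\le(1-\lambda)(\|w\|^2+n)+2\lambda\|w\|^2-\|w\|^2=(1-\lambda)n+\lambda\|w\|^2\le\tfrac54n .$$

So $\|v_+\|^2\le\frac52n$. The last assertion follows from Lemma 4.1(i). ∎

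### 4.3. Cost of the search direction

The simplest schedule refreshes a coordinate exactly when equality is reached in (A1) or (A2). A refresh caused by (A1) is called a *clock refresh*.

**Theorem 4.3.** This schedule produces an admissible run on $[0,T]$ with at most $9N^2\Lambda/n$ refreshes after time $0$. Given $Q$, it computes $g$ deterministically in $O(N^2\log N)$ operations.

*Proof.* Every initial part with finitely many refreshes is admissible by construction, so Lemma 3.4 applies to it. Charge each refresh of $i$ to the time interval since the previous refresh of $i$.

For a clock refresh, the integral of $p_i+q_i$ over this interval is $\frac12$. By Lemma 3.4(i), there are at most

$$2NT=8N^2\Lambda/n \tag{11}$$

clock refreshes.

For any other refresh, $\xi_i$ has moved by $1$ in time at most $\frac14$, so the integral of $r_i^2$ over the interval is at least $4$. By Lemma 3.4(iii), there are at most $N\Lambda/2\le N^2\Lambda/n$ such refreshes. These bounds do not depend on the initial part considered, so the run reaches time $T$.

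Store $\xi,u,p,q,r$, the last refresh times and the integral of $p+q$. Initialization takes $O(n^2)$ operations. Since $r$ is constant between refreshes, finding the next refresh and advancing to it take $O(n)$ operations. The new value $f(u_i)$ takes $O(1)$ operations if we keep $k=\lfloor|u_i|\rfloor$ and $2^k$, because $u_i$ changes by at most $1$. Finally, $r$ changes by a combination of the $i$th columns of $P$ and $Q$, which takes $O(n)$ operations. ∎

When $m$ is small, a refresh can be carried out in dimension $m$. The difficulty is to enforce (A2) without inspecting every coordinate. We first give a second deterministic schedule, and then implement it with random sketches.

Put

$$K=\big\lceil4\sqrt{2N\Lambda T}\big\rceil=O(N\Lambda/\sqrt n),\qquad J=\lfloor\log_2K\rfloor+1=O(\Lambda),\qquad \delta=\frac1{4J}.$$

The *checkpoint* $t_k$ is the first time at which the arc length $\int_0^t\|r\|$ equals $k/4$. The second schedule performs clock refreshes as before. In addition, at each checkpoint $t_k$ with $k\ge1$, and for each $j\ge0$ such that $2^j$ divides $k$, it refreshes all indices in

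$$H^{k,j}=\{i:|z_i^{k,j}|\ge\delta\},\qquad\text{where } z^{k,j}=\xi(t_k)-\xi(t_{k-2^j}).$$

By the definition of the checkpoints,

$$\|z^{k,j}\|^2\le(2^j/4)^2=4^jJ^2\delta^2. \tag{12}$$

We shall also use that, for every $\gamma\ge1$,

$$\sum_{j\ge0}\frac K{2^j}\min\{n,\gamma4^j\}\le4K\sqrt{\gamma n}=O(N\Lambda\sqrt\gamma). \tag{13}$$

To see this, split the sum at $2^j=\sqrt{n/\gamma}$ into two geometric series.

**Lemma 4.4.** The second schedule produces an admissible run on $[0,T]$. After time $0$, it has at most $K$ checkpoints and $O(N^2\Lambda/n+N\Lambda^2)$ refreshes.

*Proof.* Consider an initial part with finitely many refreshes that extends neither beyond $T$ nor beyond $t_{K+1}$. Condition (A1) holds by construction. To verify (A2), fix $i$ and a time $t>0$, and let $t'$ be the last refresh of $i$ strictly before $t$.

If $[t',t)$ contains no checkpoint, then $|\xi_i(t)-\xi_i(t')|\le\frac14$. Otherwise, let $t_{k_1},\dots,t_{k_2}$ be its checkpoints, so that $k_2\le K$. The coordinate $\xi_i$ moves by at most $\frac14$ on each of $[t',t_{k_1}]$ and $[t_{k_2},t]$.

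The interval $[k_1,k_2]$ splits into intervals $[k-2^j,k]$ with $2^j\mid k$, using at most two for each $j<J$. For each of them, $t'<t_k<t$. Hence $i$ was not refreshed at $t_k$, and $|z_i^{k,j}|<\delta$. Therefore

$$|\xi_i(t)-\xi_i(t')|\le\tfrac12+2J\delta=1.$$

So this initial part is admissible.

By Lemma 3.4(iii) and the Cauchy–Schwarz inequality, its arc length is at most $\sqrt{2N\Lambda T}\le K/4$. Thus $t_{K+1}$ is not reached. The clock refreshes are bounded by (11). By (12), $|H^{k,j}|\le\min\{n,4^jJ^2\}$, so (13) bounds the number of other refreshes by $O(N\Lambda^2)$. As before, the run reaches time $T$. ∎

The sets $H^{k,j}$ are found with a standard sketch, which combines random signs and hashing [9] with binary-digit tests [11]. We include the proof.

**Lemma 4.5.** Let $\kappa,R\ge1$ be integers and $\ell=\lceil\log_2n\rceil$. There is a random matrix $S$ with $O(\kappa\ell^2R)$ rows and at most $\ell R$ nonzero entries per column with the following property. From $Sz$ one can compute a list of indices in $O(\kappa\ell^2R)$ operations. For each fixed $z\in\mathbb R^n$ with $\|z\|^2\le\kappa\delta^2$, any given index $i$ with $|z_i|\ge\delta$ is missing from the list with probability at most $2^{-R}$.

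*Proof.* Take a number of buckets that is a power of two between $8\kappa\ell$ and $16\kappa\ell$. Give each index $i$ a uniform random bucket and a uniform random sign $\sigma_i$, all independently.

For each bucket and each binary position $l\le\ell$, one row of $S$ sums $\sigma_iz_i$ over those $i$ in the bucket for which digit $l$ of $i-1$ is $1$. Each bucket proposes one index, by reading digit $l$ as $1$ exactly when this sum has absolute value at least $\delta/2$. Indices out of range are discarded.

Let $|z_i|\ge\delta$. In each of the $\ell$ sums for the bucket of $i$, the contribution of the other indices has second moment at most $\|z\|^2/(8\kappa\ell)\le\delta^2/(8\ell)$. By Chebyshev's inequality and a union bound, with probability at least $\frac12$ all these contributions are smaller than $\delta/2$ in absolute value. In that case the bucket proposes $i$. Stacking $R$ independent copies proves the lemma. ∎

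**Theorem 4.6.** Given $\bar A$ and $B$, a randomized procedure finds a vector $g$ for which the point (3) is strictly feasible and $v_+$ satisfies (10). Its output is always correct, and it uses $O\big(\frac{mN^2}{n}\log^5N\big)$ expected operations.

*Proof.* We simulate the run of Lemma 4.4.

*Representation.* By (7), $\xi(t)=Z(t)-\bar A^\top Y(t)$, where

$$Z(t)=\int_0^t(q-w),\qquad Y(t)=\int_0^tB(p+q-2w)\in\mathbb R^m .$$

We maintain $Y$, the arc length, the number $\|q-w\|^2$, and the products of $\bar A$ and $B$ with $p-w$ and $q-w$. This takes $O(m)$ operations per refresh or checkpoint. Since $z^\top Qz=(\bar Az)^\top(Bz)$, these data give

$$\|r\|^2=\|q-w\|^2-(q-w)^\top Q(q-w)+(p-w)^\top Q(p-w)$$

in $O(m)$ operations. This determines when the next checkpoint is due. The clock deadlines are kept in a priority queue.

We save $Y$ at every checkpoint. For each $i$, we save the value and slope of the piecewise linear function $Z_i$ at every refresh of $i$. At those times we also update the integral of $p_i+q_i$. By binary search, $\xi_i$ can then be evaluated at the current time or at any past checkpoint in $O(m+\Lambda)$ operations.

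*Finding the sets $H^{k,j}$.* If $4^j\Lambda^5>n$, we evaluate all entries of $z^{k,j}$.

For each remaining level $j<J$, we draw at the start one matrix $S_j$ from Lemma 4.5, with $\kappa=4^jJ^2$ and $R=\lceil\log_2(2nKJ)\rceil=O(\Lambda)$. It has $O(4^j\Lambda^5)$ rows and $O(\Lambda^2)$ nonzero entries per column. Drawing these matrices and computing all products $S_j\bar A^\top$ takes $O(mn\Lambda^3)$ operations.

Each entry of $S_jZ$ is piecewise linear. We store its slope, together with the time and value at the last change of slope. A refresh changes $O(\Lambda^3)$ of these records in total. At every checkpoint with $2^j\mid k$, we compute

$$S_j\xi(t_k)=S_jZ(t_k)-(S_j\bar A^\top)Y(t_k)$$

and subtract the previous such vector to obtain $S_jz^{k,j}$. We decode the list, evaluate $z_i^{k,j}$ exactly for each listed index, and keep only those with $|z_i^{k,j}|\ge\delta$.

*Probability of success.* The run of Lemma 4.4 is deterministic, so its vectors $z^{k,j}$ do not depend on the sketches. By (12), Lemma 4.5 and a union bound over at most $nKJ$ triples $(i,k,j)$, the following holds with probability at least $\frac12$: for each of these fixed vectors, the list contains all of $H^{k,j}$. On this event, induction over the checkpoints shows that the simulation reproduces that run exactly.

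*Cost of a successful simulation.* One set $H^{k,j}$ costs $O(\min\{n,4^j\Lambda^5\}(m+\Lambda))$ operations. By (13), all the sets together cost $O(N\Lambda^{7/2}(m+\Lambda))$. Each refresh costs $O(m+\Lambda^3)$, and Lemma 4.4 bounds their number. Since $N\ge n$, the total, including preprocessing, is $O(mN^2\Lambda^5/n)$.

We abort an attempt that exceeds this budget. Otherwise we form $g$, solve (2), and test strict positivity and (10) in $O(mn)$ operations. After an abort or a failed test, we restart with new sketches. By Theorem 4.2, each attempt is accepted with probability at least $\frac12$, so the expected number of attempts is at most two. ∎

### 4.4. Iteration complexity

We can now state the main result.

**Theorem 4.7.** Let $0<\epsilon\le1$, $0<\theta<1$, $\beta=1/(1-\theta)$ and $n\le\tau=O(n)$. Suppose that a strictly feasible point with $\Psi(v)\le\tau$ for $\mu=1$ is given. Then the algorithm stops after

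$$\left\lfloor\frac{\log(n/\epsilon)}{\log\beta}\right\rfloor+1$$

iterations, each of which uses one Newton matrix and takes one full step. Every iteration ends at a strictly feasible point with $\Psi(v)\le\tau$. At termination, $n\mu<\epsilon$ and $x^\top s<\frac52\epsilon$.

In exact real arithmetic, each iteration after the first can be carried out in

(a) $O\big(n^2m^{\omega-2}+\beta n^2\log(\beta n)\big)$ operations deterministically, or

(b) $O\big(nm^{\omega-1}+\beta mn\log^5(\beta n)\big)$ expected operations, with an output that is always correct.

For the first iteration, the second term in each bound is multiplied by $\log^2n$.

*Proof.* After $k$ iterations, $\mu=\beta^{-k}$, which gives the iteration count. By Theorems 4.2, 4.3 and 4.6, each iteration ends at a strictly feasible point satisfying (10). Hence $\Psi(v)\le\tau$ and $x^\top s=\mu\|v\|^2\le\frac52n\mu$.

By Lemma 4.1, $N=O(\sqrt\beta\,n\log n)$ in the first iteration and $N\le4\sqrt\beta\,n$ afterwards. In both cases, $\log N=O(\log(\beta n))$. Adding the cost of $Q$ to the bound of Theorem 4.3 gives (a). Adding the cost of $B$ to the bound of Theorem 4.6 gives (b). ∎

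**Corollary 4.8.** Under the assumptions of Theorem 4.7, the following hold.

(i) For fixed $\theta$, the algorithm takes $O(\log\frac n\epsilon)$ iterations. Its total deterministic and expected randomized costs are, respectively,

$$O\Big(\big(n^2m^{\omega-2}+n^2\log^2n\big)\log\frac n\epsilon\Big)\quad\text{and}\quad O\Big(\big(nm^{\omega-1}+mn\log^6n\big)\log\frac n\epsilon\Big).$$

(ii) Suppose that $\omega>2$ and $m\ge n^a$ for a fixed $a>0$, and choose $\beta=n^{a(\omega-2)/2}$. Then the algorithm takes $O(\log\frac n\epsilon/\log n)$ iterations, and the two costs are

$$O\Big(n^2m^{\omega-2}\,\frac{\log(n/\epsilon)}{\log n}\Big)\quad\text{and}\quad O\Big(nm^{\omega-1}\,\frac{\log(n/\epsilon)}{\log n}\Big).$$

The constants depend on $a$ and $\omega$.

*Proof.* In (i), the extra cost of the first iteration is absorbed because $\log n\le\log\frac n\epsilon$. In (ii), we have $\beta\log^7(\beta n)=O(\beta^2)$ and $\beta^2\le m^{\omega-2}$. So the first terms of (a) and (b) dominate in every iteration. ∎

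## 5. Comparison with earlier bounds

Our comparison is theoretical; no numerical experiments were performed. Table 1 lists bounds for dense $A$, with the logarithmic accuracy factor omitted. In the first three rows, each iteration is charged one solution of the normal equations. Rows marked $*$ also omit logarithmic and $n^{o(1)}$ factors, and $\alpha$ denotes the dual exponent of matrix multiplication. The papers [6, 7, 14, 15] include their own initialization and accuracy conventions, whereas we assume a starting point as in [13].

**Table 1.** Iterations and operations per unit of $\log\frac n\epsilon$.

| Method | Iterations | Operations | Randomized |
|---|---|---|---|
| KF (1) [13] | $\sqrt n\log^2n$ | $n^{3/2}m^{\omega-1}\log^2n$ | no |
| Self-regular KFs [19] | $\sqrt n\log n$ | $n^{3/2}m^{\omega-1}\log n$ | no |
| Wide neighborhood [1] | $\sqrt n$ | $n^{3/2}m^{\omega-1}$ | no |
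| [6] $*$ | $\sqrt n$ | $n^\omega+n^{2.5-\alpha/2}+n^{2+1/6}$ | no |
| [15] $*$ | $\sqrt n$ | $n^\omega+n^{2.5-\alpha/2}+n^{2+1/18}$ | yes |
| [7] $*$ | $\sqrt m$ | $mn+m^{2.5}$ | yes |
| [14] | $1$ | $n^\omega+n^2\log^4n$ | yes |
| Corollary 4.8(i) | $1$ | $n^2m^{\omega-2}+n^2\log^2n$ | no |
| Corollary 4.8(i) | $1$ | $nm^{\omega-1}+mn\log^6n$ | yes |
| Corollary 4.8(ii), $\omega>2$, $m\ge n^a$ | $1/\log n$ | $n^2m^{\omega-2}/\log n$ | no |
| Corollary 4.8(ii), $\omega>2$, $m\ge n^a$ | $1/\log n$ | $nm^{\omega-1}/\log n$ | yes |

Under the assumptions of Corollary 4.8(ii), the large-update iteration bound of [13] is divided by $\sqrt n\log^3n$. The randomized version achieves this with no increase in the order of the expected cost per iteration. The deterministic version does the same when $m=\Theta(n)$.

The deterministic bound removes the two additional terms of [6]. This is a polynomial gain when $\omega$ is smaller than one of their exponents, and a gain in lower-order factors otherwise. For $\omega=3$, a saving of one factor $\log n$ was obtained earlier by Anstreicher [3], by a different method.

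The randomized bound is polynomially smaller than all earlier bounds in the table when $n=m^\nu$ with fixed $1<\nu<3.5-\omega$. For example, with $\omega=2.372$ and $\nu=1.05$ it is $m^{2.422}$, compared with about $m^{2.49}$ for [14] and $m^{2.5}$ for [7]. For $\omega>2$ and $\nu>3.5-\omega$, the bound of [7] remains smaller than ours.

## 6. Conclusions and remarks

In the neighborhood defined by the KF (1), with threshold $n\le\tau=O(n)$, one Newton system per barrier update is enough. Given a strictly feasible start in that neighborhood, the large-update method then needs $O(\log\frac n\epsilon)$ iterations. Up to logarithmic factors, each costs $O(n^2m^{\omega-2})$ operations deterministically, or $O(nm^{\omega-1})$ in expectation.

The improvement comes from the right-hand side (9), and no better bound is claimed for the direction $-\nabla\Psi(v)$ itself. The proof also relies on the wide neighborhood, since the averaged point need not be close to a center. All costs are counted in exact real arithmetic. Bit complexity, practical performance, and a deterministic version of Theorem 4.7(b) are left open.
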